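# A Short Proof of the Variance Bound for Entropy Estimation Using Correlated Stable Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang estimate the entropy of a data stream with entries of either sign from two correlated stable sketches, of indices $1$ and $1+\Delta$. Their guarantee rests on a bound for the mean square difference of the $\gamma$-th absolute powers of the two sketches, for $0<\gamma<1/2$ and $0<\Delta\le 1/2$. We prove this bound in about a page. The key observation is that, under a nonnegative positive definite weight, a squared sum of coordinate errors is controlled by its diagonal terms. Each diagonal term is then handled by one change of variables. The argument also sharpens the bound: their exponent $1+2\gamma-1/m$ of $\Delta$ becomes $1+2\gamma$, and only the second logarithmic moment of the data appears. In the same parameter range, we deduce that the estimator has variance $O(\Delta^{2\gamma-1}/k)$ for fixed data and $\gamma$, once the sample size $k$ exceeds a threshold independent of $\Delta$.

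## 1 Introduction

Entropy is a widely used summary of network traffic and of other data too large to store. Comparing two streams leads to the entropy of a vector with both positive and negative entries. This paper concerns the analysis of the algorithm of Li and Zhang [9] for that problem.

### 1.1 Data Streams and Entropy

In the **turnstile model**, a vector $A\in\mathbb R^D$ is built up by additive updates to single coordinates. We fix a time at which $A\neq0$ and discard the zero coordinates. Write

$$F_{(\alpha)}=\sum_i|A[i]|^\alpha,\qquad p_i=\frac{|A[i]|}{F_{(1)}},\qquad \widetilde H_{2m}=\Big(\sum_i p_i(\log p_i)^{2m}\Big)^{1/(2m)}.$$

The Shannon entropy $-\sum_ip_i\log p_i$ is the limit, as $\Delta\to0$, of the Tsallis entropy

$$T_\alpha=\frac1\Delta\Big(1-\sum_ip_i^\alpha\Big),\qquad \alpha=1+\Delta .$$

### 1.2 Stable Random Projections and Prior Work

Indyk [4] showed how to estimate $F_{(\alpha)}$ from linear sketches with stable coefficients. Zhao et al. [12] and Harvey, Nelson and Onak [3] estimated entropy from moments with $\alpha$ near $1$. If the moments are estimated independently, the division by $\Delta$ inflates the variance by $\Delta^{-2}$.

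For **nonnegative** streams, skewed projections avoid this loss, as in Compressed Counting [6, 8] and the sketch of Clifford and Cosma [2]. For **signed** streams, Li and Zhang [9] generate a Cauchy sketch $(x_j)_{j\le k}$ and a symmetric $\alpha$-stable sketch $(y_j)_{j\le k}$ from the same random numbers. They combine the two through fractional powers, following [7], into an estimator $\hat T_{\alpha,\gamma}$ that we recall in Sec. 2.

### 1.3 The Guarantee of Li and Zhang

The main result of [9] has two parts. Their Lemma 3 reduces the variance to a single expectation:

$$Var\big(\hat T_{\alpha,\gamma}\big)=\frac{O\big(E(|x_1|^\gamma-|y_1|^\gamma)^2\big)}{\Delta^2k}+O\Big(\frac1{k^2}\Big).\tag{1}$$

Their Lemma 4 bounds that expectation. For $0<\Delta\le1/2$, $0<\gamma<1/2$ and every integer $m\ge1/\gamma$,

$$E\big(|x_1|^\gamma-|y_1|^\gamma\big)^2\le MF_{(1)}^{2\gamma}\,\Delta^{1+2\gamma-1/m}\,m^2\,\frac{m+\widetilde H_{2m}^2+(1-2\gamma)^{-2}}{1-2\gamma},\tag{2}$$

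where $M$ is universal.

The proceedings text states both lemmas without proof and calls the proof of (2) "fairly technical". We have not seen that proof and know of no later one, so we cannot compare the arguments step by step.

### 1.4 Our Approach

The difference $y_1-x_1$ is a sum of independent symmetric terms with infinite variance. To prove (2), one needs its second moment under a weight that decays in $|x_1|$. The weight makes the moment finite, but the terms are no longer orthogonal.

Our proof uses **two observations**. First, if the weight is positive definite and the largest coordinate is set aside, the cross terms add up to at most the diagonal terms. Second, in each diagonal term the Cauchy density cancels the quadratic growth of the squared error. The proof of (2) therefore needs no higher moments, no parameter $m$ and no tail estimates for sums.

The first observation adapts a known device: a product of sine transforms becomes a square under a Fourier integral. This device underlies inequalities such as $E|X-X'|\le E|X+X'|$ for i.i.d. variables; see [10]. We combine it with the stability of the Cauchy law.

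## 2 The Algorithm and the Results

### 2.1 The Symmetric Stable Law

Let $w$ be standard exponential and let $u$ be independent of $w$ and uniform on $(-\pi/2,\pi/2)$. By [1],

$$g(w,u,\alpha)=\frac{\sin(\alpha u)}{(\cos u)^{1/\alpha}}\Big[\frac{\cos(u-\alpha u)}{w}\Big]^{(1-\alpha)/\alpha}\tag{3}$$

has characteristic function $e^{-|t|^\alpha}$. In particular, $g(w,u,1)=\tan u$ is standard Cauchy. In Sec. 4 we also use the classical formula [13]

$$G(\alpha,\gamma):=E|g(w,u,\alpha)|^\gamma=\tfrac2\pi\,\Gamma(1-\gamma/\alpha)\,\Gamma(\gamma)\sin(\pi\gamma/2),\qquad 0<\gamma<\alpha.\tag{4}$$

### 2.2 The Estimator

Given independent copies $(w_{ij},u_{ij})$ of $(w,u)$, the algorithm of [9] maintains

$$x_j=\sum_iA[i]\,g(w_{ij},u_{ij},1),\qquad y_j=\sum_iA[i]\,g(w_{ij},u_{ij},\alpha),\qquad j=1,\dots,k,$$

and reports

$$\hat T_{\alpha,\gamma}=\frac1\Delta\left(1-\Big(\frac{G(1,\gamma)}{G(\alpha,\gamma)}\,\frac{\sum_j|y_j|^\gamma}{\sum_j|x_j|^\gamma}\Big)^{\alpha/\gamma}\right).$$

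### 2.3 Main Results

Put $\sigma^2=F_{(1)}^{-2\gamma}\,E(|x_1|^\gamma-|y_1|^\gamma)^2$.

**Theorem 1** *There is a universal constant $C$ such that, for $0<\Delta\le1/2$ and $0<\gamma<1/2$,*

$$\sigma^2\le C\left(\frac{(1+\widetilde H_2^2)\,\Delta^{1+2\gamma}}{1-2\gamma}+\frac{\Delta^2}{(1-2\gamma)^3}\right).$$

This implies (2) for every $m$, because $\widetilde H_2\le\widetilde H_{2m}$ and $\Delta^2\le\Delta^{1+2\gamma}\le\Delta^{1+2\gamma-1/m}$.

**Theorem 2** *Let $0<\gamma<1/2$. There are constants $C_\gamma,C'_\gamma$ depending only on $\gamma$, and a threshold $k_0$ depending only on $\gamma$ and $A$, such that for all $0<\Delta\le1/2$ and $k\ge k_0$,*

$$Var\big(\hat T_{\alpha,\gamma}\big)\le E\big(\hat T_{\alpha,\gamma}-T_\alpha\big)^2\le C_\gamma\frac{\sigma^2}{\Delta^2k}\le C'_\gamma\,(1+\widetilde H_2^2)\,\frac{\Delta^{2\gamma-1}}k.$$

*For the clipped estimator $\max(\hat T_{\alpha,\gamma},0)$, the same bounds hold for all $k\ge4$.*

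This gives (1) without a remainder term for large $k$.

In [9], (1) is also stated for $1/2\le\gamma<1$. There it holds trivially, because $\sigma=\infty$. Indeed, $x_1$ is Cauchy and $E|y_1|<\infty$, so for some $c>0$ and all large $t$,

$$P(|x_1|>2t,\ |y_1|\le t)\ge P(|x_1|>2t)-P(|y_1|>t)\ge c/t.$$

**Normalization.** The function $g$ is odd in $u$, so the sign of $A[i]$ can be absorbed into $u_{ij}$. Both theorems are invariant under scaling of $A$. We therefore assume $A[i]=p_i$, with $p_1$ the largest entry.

## 3 The Moment Bound

This section proves Theorem 1. Here $\lesssim$ hides universal constants only. We drop the sample index $j$ and write

$$X_i=\tan u_i,\qquad Y_i=g(w_i,u_i,\alpha),\qquad Z_i=(Y_i-X_i)/\Delta,$$

$$x=\sum_ip_iX_i,\qquad z=\sum_ip_iZ_i,\qquad y=x+\Delta z.$$

The pairs $(X_i,Z_i)$ are i.i.d., and each has the same law as $(-X_i,-Z_i)$. Since the scales of independent Cauchy variables add, $x$ is standard Cauchy.

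### 3.1 One Coordinate

Let $L(v)=1+\log(1+|v|)$ and $\omega_i=2+w_i+|\log w_i|$. The $\omega_i$ have finite moments of all orders and are independent of $(X_1,\dots,X_D)$.

**Lemma 1** $\quad|Z_i|\le\omega_i\sqrt{1+X_i^2}\;L(X_i)$.

**Proof.** Omit the index $i$. Put $c=\cos u=(1+X^2)^{-1/2}$, $\theta=\Delta/\alpha$ and $r=wc/\cos(\Delta u)$, so that $wc\le r\le w$. By (3), $cY=r^\theta\sin(\alpha u)$ and $cX=\sin u$.

If $r\ge1$, then $r^\theta-1\le\theta r$. If $r\le1$, then $1-r^\theta\le\theta\log(1/r)$. Hence

$$c|Y-X|\le|\sin(\alpha u)-\sin u|+|r^\theta-1|\le\Delta\Big(\frac\pi2+w+|\log w|+\log\frac1c\Big)\le\Delta\,\omega L(X).\qquad\square$$

### 3.2 The Cross Terms

**Lemma 2** *Let $\varphi\ge0$ have the form $\varphi(v)=\int e^{\mathrm itv}\mu(dt)$, with $\mu$ a finite positive measure. Then*

$$E\big[z^2\varphi(x)\big]\le4\sum_id_i,\qquad\text{where } d_i=p_i^2\,E\big[Z_i^2\varphi(x)\big].$$

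**Proof.** Replacing $Z_i$ by $Z_i\mathbf 1\{|Z_i|\le n\}$ preserves the symmetry and does not increase $d_i$. By Fatou's lemma, we may thus assume that the $Z_i$ are bounded.

Let $(X,Z)$ and $(X',Z')$ be independent copies of $(X_1,Z_1)$, and let $X''$ be an independent standard Cauchy variable. For $i,j\ge2$, **including $i=j$**, we have $p_i+p_j\le1$. Define

$$K_{ij}=p_ip_j\,E\Big[ZZ'\,\varphi\big(p_iX+p_jX'+(1-p_i-p_j)X''\big)\Big].$$

Because Cauchy scales add, $K_{ij}=p_ip_jE[Z_iZ_j\varphi(x)]$ for $i\ne j$. For the same reason, $|ZZ'|\le(Z^2+Z'^2)/2$ gives $|K_{ii}|\le d_i$.

By symmetry, $E[Ze^{\mathrm itX}]=\mathrm i\,E[Z\sin(tX)]$. So, with the real functions $b_i(t)=p_ie^{p_i|t|}E[Z\sin(p_itX)]$,

$$\sum_{i,j\ge2}K_{ij}=-\int e^{-|t|}\Big(\sum_{i\ge2}b_i(t)\Big)^2\mu(dt)\le0.$$

It follows that

$$E\big[(z-p_1Z_1)^2\varphi(x)\big]=\sum_{i\ge2}(d_i-K_{ii})+\sum_{i,j\ge2}K_{ij}\le2\sum_{i\ge2}d_i.$$

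Finally, use $z^2\le2p_1^2Z_1^2+2(z-p_1Z_1)^2$. $\square$

### 3.3 Proof of Theorem 1

**The weight.** Since $|t^\gamma-1|\le|t-1|$ for $t\ge0$, we have $|b^\gamma-a^\gamma|\le a^{\gamma-1}|b-a|$ for $a>0$ and $b\ge0$. Apply this with $a=\Delta+|x|$, once to $b=|x|$ and once to $b=|y|$. Adding and squaring gives

$$\big(|x|^\gamma-|y|^\gamma\big)^2\le\Delta^2(2+|z|)^2\varphi(x),\qquad \varphi(v)=(\Delta+|v|)^{2\gamma-2}.\tag{5}$$

Lemma 2 applies to this weight, because it is a mixture of the Cauchy characteristic functions $e^{-s|v|}$ with finite total mass:

$$\varphi(v)=\frac1{\Gamma(2-2\gamma)}\int_0^\infty e^{-s|v|}\,s^{1-2\gamma}e^{-s\Delta}\,ds.$$

**The diagonal terms.** The variable $\xi_i=x-p_iX_i$ is Cauchy with scale $1-p_i\le1$ and is independent of $X_i$. The density of $X_i$ is $1/(\pi(1+t^2))$. For any measurable $f,\psi\ge0$, the substitution $v=p_it+\xi_i$ therefore gives

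$$E\big[(1+X_i^2)f(X_i)\,\psi(x)\big]=\frac1{\pi p_i}\int\psi(v)\,Ef\Big(\frac{v-\xi_i}{p_i}\Big)\,dv.\tag{6}$$

Take $f=L^2$ and $\psi=\varphi$. We have $L((v-\xi_i)/p_i)\le L(v)+L(\xi_i)+|\log p_i|$ and $EL(\xi_i)^2\lesssim1$. By Lemma 1,

$$d_i\lesssim p_i\int\varphi(v)\big(L(v)^2+\log^2p_i\big)\,dv.$$

**Summation.** Combine this with Lemma 2, (5) and $E\varphi(x)\le\frac1\pi\int\varphi$ to obtain

$$\sigma^2\lesssim\Delta^2\int\varphi(v)\big(L(v)^2+\widetilde H_2^2\big)\,dv\lesssim\Delta^2(1+\widetilde H_2^2)\int\varphi(v)\,dv+\Delta^2\int_1^\infty v^{2\gamma-2}\log^2v\,dv.$$

The last two integrals equal $2\Delta^{2\gamma-1}/(1-2\gamma)$ and $2/(1-2\gamma)^3$. This proves Theorem 1, and hence (2). $\square$

## 4 The Variance of the Estimator

This section proves Theorem 2. Formally, (1) is the delta method for a ratio of two sums. A bound on the actual variance must also control the rare event that the ratio is large. We treat the ratio in Sec. 4.1, which suffices for the clipped estimator, and its large values in Sec. 4.2. From now on, $\lesssim$ hides constants that depend only on $\gamma$.

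### 4.1 The Ratio

Set

$$U_j=|x_j|^\gamma,\quad V_j=|y_j|^\gamma,\quad R=\frac{\sum_jV_j}{\sum_jU_j},\quad\rho=\frac{EV_1}{EU_1},\quad\kappa=\frac{G(1,\gamma)}{G(\alpha,\gamma)},\quad q=\frac\alpha\gamma.$$

By stability, $y_1$ has the law of $(\sum_ip_i^\alpha)^{1/\alpha}g(w,u,\alpha)$. Hence $(\kappa\rho)^q=\sum_ip_i^\alpha\le1$ and

$$\hat T_{\alpha,\gamma}-T_\alpha=\kappa^q(\rho^q-R^q)/\Delta.\tag{7}$$

On $(0,1]$ we have $\Gamma'\le\Gamma'(1)<0$. So (4) gives $1\le\kappa\le\Gamma(1-\gamma)$ and $\rho\le1$, as well as

$$\Delta\lesssim G(1,\gamma)-G(\alpha,\gamma)\le EU_1-EV_1\le\sigma\le\sqrt{2G(1,2\gamma)}\lesssim1.\tag{8}$$

In particular, $1-\rho\lesssim\sigma$. The centered variables $W_j=V_j-\rho U_j$ therefore satisfy

$$\|W_j\|_2\le\sigma+(1-\rho)\|U_j\|_2\lesssim\sigma.$$

We use the standard device of sample splitting. For $k\ge4$, divide $\{1,\dots,k\}$ into sets $I$ and $J$ whose sizes differ by at most one. Let $S_I$ and $S_J$ be the corresponding sums of the $U_j$. Put $n=|J|\ge k/3$ and $\lambda=3EU_1^{-1}$, which is finite because $\gamma<1$.

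The AM–GM inequality gives $E(n/S_J)^n\le E\prod_{j\in J}U_j^{-1}=(\lambda/3)^n$. Thus

$$E(k/S_J)^r\le\lambda^r\qquad(0<r\le n),\tag{9}$$

and likewise for $I$. Now

$$|R-\rho|\le\frac{|\sum_{j\in I}W_j|}{S_J}+\frac{|\sum_{j\in J}W_j|}{S_I},$$

and each numerator is independent of its denominator. By (9) with $r=2$,

$$E(R-\rho)^2\lesssim\sigma^2/k.\tag{10}$$

The clipped estimator equals $(1-\min(\kappa R,1)^q)/\Delta$, so it is within $q\kappa|R-\rho|/\Delta$ of $T_\alpha$. Its bounds in Theorem 2 follow from (10) and Theorem 1.

### 4.2 Large Values of the Ratio

A crude estimate is enough here, since its constant affects only $k_0$.

**Lemma 3** *Let $0<\delta\le1/4$. For all $b>0$ and $0<\Delta\le1/2$,*

$$E\Big(\frac{(|y|-|x|)_+}{b+|x|}\Big)^{2\alpha}\le C_{A,\delta}\,\Delta^2\big(b^{-2}+b^{-1+\delta}\big).$$

**Proof.** Let $Q=\max_i\sqrt{1+X_i^2}$ and $\Omega=\max_i\omega_i$. Lemma 1 gives $|y-x|\le\Delta\Omega QL(Q)$. Since $\cos(\Delta u)\ge1/\sqrt2$, (3) gives $|y|\le2\Omega Q^{1/\alpha}$. With $\beta=2\Delta/\alpha+\delta\le11/12$, it follows that

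$$(|y|-|x|)_+^{2\alpha}\le(y-x)^2|y|^{2\Delta}\le C_\delta\,\Delta^2\Omega^3Q^{2+\beta}\le C_\delta\,\Delta^2\Omega^3\sum_i(1+X_i^2)(1+|X_i|)^\beta.$$

Apply (6) with $f(v)=(1+|v|)^\beta$ and $\psi(v)=(b+|v|)^{-2\alpha}$. The variable $\Omega$ is independent of the $X_i$, and $E|\xi_i|^\beta$ is bounded by a universal constant. So the expectation in the lemma is at most $C_{A,\delta}\Delta^2$ times

$$\int\frac{1+|v|^\beta}{(b+|v|)^{2\alpha}}\,dv\le\frac{2b^{1-2\alpha}}{2\alpha-1}+\frac{2b^{1-2\alpha+\beta}}{2\alpha-1-\beta}.$$

Both exponents of $b$ lie in $[-2,-1+\delta]$, and both denominators are at least $3/4$. $\square$

We also use Rosenthal's inequality [11]. For independent centered variables $\zeta_j$ and $s\ge2$,

$$E\Big|\sum_j\zeta_j\Big|^s\le C_s\Big[\Big(\sum_jE\zeta_j^2\Big)^{s/2}+\sum_jE|\zeta_j|^s\Big],$$

where $C_s$ is bounded on bounded ranges of $s$.

**Completion of the proof of Theorem 2.** Let $s=2q\le3/\gamma$ and $\delta=(1-2\gamma)/4$. Assume $k\ge9/\gamma$, so that (9) holds for all $0<r\le3/\gamma$. Put $\tau=1+4\lambda\sigma\lesssim1$. Considering $R\le2\tau$ and $R>2\tau$ separately, we get

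$$(R^q-\rho^q)^2\lesssim(R-\rho)^2+(R-\tau)_+^s.\tag{11}$$

Define

$$B_I=\sum_{j\in I}\eta_j,\qquad\eta_j=\frac{(V_j-U_j)_+}{U_j+S_J},$$

and define $B_J$ by exchanging $I$ and $J$. Then $R\le1+B_I+B_J$, so

$$(R-\tau)_+\le(B_I-2\lambda\sigma)_++(B_J-2\lambda\sigma)_+.$$

Given $S_J$, the $\eta_j$ are i.i.d. with second moment at most $\sigma^2/S_J^2$. The conditional mean of $B_I$ is therefore at most $\sigma k/S_J$. Moreover, subadditivity of $t\mapsto t^\gamma$ gives

$$\eta_j^{1/\gamma}\le\frac{(|y_j|-|x_j|)_+}{S_J^{1/\gamma}+|x_j|}.$$

Thus Lemma 3, with $b=S_J^{1/\gamma}$, bounds the conditional $s$-th moment of $\eta_j$. Center $B_I$ conditionally, apply Rosenthal's inequality, and average over $S_J$ using (9). This yields

$$E(B_I-2\lambda\sigma)_+^s\lesssim\sigma^sE\Big(\frac k{S_J}-2\lambda\Big)_+^s+\Big(\frac{\sigma^2}k\Big)^{s/2}+C_{A,\delta}\,\Delta^2k^{1-(1-\delta)/\gamma}.$$

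Each of the three terms is $\lesssim\sigma^2/k$:

- In the first, the expectation is at most $(2\lambda)^{s-n}E(k/S_J)^n\le(2\lambda)^s2^{-n}\lesssim1/k$, and $\sigma^s\lesssim\sigma^2$.
- For the second, use $s\ge2$ and $\sigma\lesssim1$.
- In the third, $\Delta\lesssim\sigma$ by (8), and the exponent of $k$ is below $-1$ because $1-\delta>2\gamma$. The bound thus holds for all $k\ge k_0(\gamma,A)$.

The same estimate holds for $B_J$. By (7), (10) and (11),

$$E(\hat T_{\alpha,\gamma}-T_\alpha)^2\lesssim\frac{\sigma^2}{\Delta^2k}.$$

Theorem 1 gives the last inequality of Theorem 2. $\square$

## 5 Conclusion

For $0<\gamma<1/2$ and $0<\Delta\le1/2$, the moment bound of Li and Zhang follows from a one-coordinate estimate, the sign of one Fourier integral, and a change of variables. This route removes the factor $\Delta^{-1/m}$ and the higher logarithmic moments from their statement. It gives variance $O(\Delta^{2\gamma-1}/k)$ beyond a sample size that does not depend on $\Delta$. Like the analysis in [9], ours gives no finite bound at the endpoint $\gamma=1/2$, which they recommend in practice.
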